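# Proper Agnostic Learning of Linear Dynamical Systems: A Constant-Factor Approximation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a linear dynamical system with $k$ states to data that no such system explains exactly is a nonconvex problem. For white inputs and squared loss it is the $\mathcal H_2$ model reduction problem, which has been studied since the 1960s. Known efficient methods use more than $k$ states, restrict the target, or have no bounded approximation ratio. We give a polynomial-time algorithm, in the arithmetic model, that returns a stable system with at most $k$ states whose error is within an absolute constant factor of the optimum. The factor does not depend on $k$, on the numbers of inputs and outputs, or on the order, memory or conditioning of the target. As a consequence, linear dynamical systems can be learned properly and agnostically from one trajectory, up to a constant factor in the risk. The proof rests on a dimension-free eigenvalue count for block Hankel operators and on a semidefinite refitting step that keeps errors from compounding.

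## 1 Introduction

The number of states of a linear dynamical system determines the cost of storing it, running it, and designing a controller for it. A learner is therefore often asked for a model with a prescribed number $k$ of states, although the data come from something more complicated. The learner is called *proper* if it respects this budget, and *agnostic* if it competes with the best $k$-state model without assuming that this model is exact.

The computational difficulty is present even with unlimited data. Given an impulse response $G$, one has to approach

$$E_k(G)=\inf\{\|G-G'\|_2 : G' \text{ is stable and has at most } k \text{ states}\}.$$

Equivalently, one seeks a rank-$k$ block Hankel approximation of an infinite block Hankel matrix, with the error measured on the generating sequence. First-order optimality conditions date from 1967 [19]. To our knowledge, it has remained open whether any polynomial-time algorithm achieves a bounded approximation ratio.

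We show that one does. For every tolerance $\eta>0$, our algorithm returns a stable system $\widehat G$ with at most $k$ states such that

$$\|G-\widehat G\|_2\le c\,\max\{E_k(G),\eta\},$$

where $c$ is an absolute constant (Theorem 4.2). The running time is polynomial in the dimensions and in the logarithms of the memory and of the relative precision. Table 1 compares this guarantee with earlier ones.

| Method | States | Guarantee for a general target |
|---|---|---|
| Balanced truncation [20] | $k$ | unbounded ratio (Example 3.1) |
| Iterative interpolation [11] | $k$ | stationary point, if it converges |
| Algebraic methods [2] | $k$ | optimal, in exponential time |
| Convex relaxations [13, 24] | not limited to $k$ | improper |
| **Theorem 4.2** | $k$ | **constant ratio, in polynomial time** |

*Table 1: Methods for fitting a system with $k$ states.*

The constant $c$ is large and we have not optimized it. We count arithmetic operations and do not analyze bit complexity. Whether the ratio $1+\varepsilon$ can be reached in polynomial time is left open.

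*Organization of the paper.* Section 2 discusses earlier work. Section 3 defines the problem and the certificates on which the algorithm operates. Section 4 contains the approximation results, and Section 5 derives the learning guarantee. The appendices state the classical results we use and contain the deferred proofs.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{S_p}$ for the Schatten norms. For a sequence of matrices, $\|G\|_2^2=\sum_{t\ge0}\|G_t\|_F^2$. The orthogonal projection onto a subspace $U$ is $\Pi_U$. A matrix is *stable* if its spectral radius is less than one. We say that $Z\succeq Y$ *on* $U$ if $x^*Zx\ge x^*Yx$ for all $x\in U$. By the Courant–Fischer theorem, if $Z\succeq I$ on $U$, then $Z$ has at least $\dim U$ eigenvalues that are at least $1$. The symbols $c,c_0,c_1,\dots$ denote absolute constants, and $\lesssim$ hides an absolute constant.

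## 2 Related literature

Earlier work falls into three groups.

- *Learning linear dynamical systems.* Realization methods [3, 21] recover a system of the correct order when the data are generated by one, under conditioning assumptions. Hardt, Ma and Recht [12] show that gradient descent learns properly under a condition on the characteristic polynomial, and they relax that condition by adding states. Spectral filtering [13] and atomic-norm regularization [24] are convex, but do not return a system with $k$ states.
- *Model reduction.* In the operator norm of the Hankel matrix, the problem is solved exactly by the Adamjan–Arov–Kreĭn (AAK) theorem [1] and Glover's formulas [9]. That norm is not the prediction risk. For the $\mathcal H_2$ norm there are local methods [11, 19], and global methods that enumerate the stationary points [2]. Exact but nonconvex reformulations are also known, through rank-constrained matrix inequalities [25] and through an $L^p$ version of AAK theory [4].
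- *Structured low-rank approximation.* The analogous question for finite Hankel and Toeplitz matrices [6] has been solved in special cases such as rank one [16]. For positive semidefinite inputs there are fast algorithms that do not keep to a prescribed rank [14, 15]. Our results concern the infinite-horizon problem and do not cover the finite-matrix version.

Several of our ingredients have precedents. Measuring misfit as distance to a solution set is due to Willems [26]. Theorem 4.1 is a state-space form of weighted AAK theory, close to [4, 25], and we do not claim it as new. The exchange procedure in Lemma 4.4 is Fedorov's method for optimal design [8, 18]. The proof of Lemma 4.3 combines Cwikel's splitting argument [7] with dyadic estimates of the kind used by Peller [22]. Removing a surplus by asking whether fewer than $k$ components would already do has a counterpart in clustering [17]. What is new here is the counting bound, the halving procedure, and the refitting step (Lemmas 4.3–4.5).

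## 3 Problem setup

### 3.1 Classes of linear systems

**Definition 3.1.** A *system* with $p$ inputs and $q$ outputs is a sequence $G_t=CA^tB\in\mathbb R^{q\times p}$, $t\ge0$, with $A,B,C$ real and $A$ stable. It acts on inputs by

$$x_t=Ax_{t-1}+Bu_t,\qquad \hat y_t=Cx_t .$$

Its *order* $\operatorname{ord}G$ is the smallest possible size of $A$. The zero system has order $0$. For every square-summable sequence $H$, we set $E_k(H)=\inf\{\|H-G\|_2:\operatorname{ord}G\le k\}$.

Every system has a minimal realization that is *output-normal*, that is,

$$A^TA+C^TC=I. \tag{1}$$

Such a realization is found by standard linear algebra, and we bring every system that we handle into this form. Then $\|A\|\le1$ and $\|G\|_2=\|B\|_F$. The *memory* of $G$ is

$$\mu(G)=\Big\|\sum_{t\ge0}(A^T)^tA^t\Big\|.$$

If $G_t=0$ for $t\ge T$, then $\operatorname{ord}G\le Tq$ and $A^T$ is nilpotent of index at most $T$, so $\mu(G)\le T$.

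The *Hankel singular values* of $G$ are the singular values of its Hankel operator $[G_{a+b}]_{a,b\ge0}$. Keeping the states with the largest ones can be arbitrarily bad.

**Example 3.1.** Let $G_t=\operatorname{diag}(\mathbf 1_{\{t=0\}},\,2(1-a^2)a^t)$ with $0<a<1$. The two modes have Hankel singular values $1$ and $2$. Balanced truncation to one state keeps the second mode and has error $1$. Keeping the first mode gives error $2\sqrt{1-a^2}$, which tends to $0$ as $a\to1$.

*Model of computation.* We use exact real arithmetic and comparisons. Finding the roots of a univariate polynomial, and hence computing an eigendecomposition, counts as a polynomial-time primitive.

### 3.2 Solution sets and certificates

**Definition 3.2 (Solution set).** For $G=(A,B,C)$, let $\mathcal Ox=(CA^tx)_{t\ge0}$. The *solution set* of $G$ is the subspace $\mathcal B(G)=\operatorname{ran}\mathcal O$ of $\ell^2(\mathbb N_0;\mathbb R^q)$.

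By (1), $\mathcal O$ is an isometry. The columns of $G$ are the sequences $\mathcal OBe_i$. We will bound the distance from $\mathcal Ox$ to a smaller solution set by a quadratic form in $x$.

**Definition 3.3 (Certificate).** A Hermitian matrix $Z$ is *dissipative* for $A$ if $Z\succeq A^*ZA$. A *certificate* for $G$ is a real dissipative matrix. Its *cost* is $\operatorname{tr}(B^TZB)$, and its *index* $\nu(Z)$ is the number of its eigenvalues below $1$.

Dissipative matrices form a convex cone. They are positive semidefinite because $A$ is stable, and by (1) the identity is one of them.

## 4 Approximation results for linear systems

### 4.1 Certificates and approximation error

We first show that reduced systems and certificates can be converted into each other.

**Lemma 4.1 (Lower bound).** Let $G$ have order $n$ and let $G'$ have order at most $k$. One can compute in polynomial time a certificate $Z$ for $G$ and a subspace $U$ with $\dim U\ge n-k$ such that

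$$\Pi_U\preceq Z\preceq I,\qquad \operatorname{tr}(B^TZB)\le\|G-G'\|_2^2 .$$

*Proof.* Define $Z$ by $x^TZx=\operatorname{dist}(\mathcal Ox,\mathcal B(G'))^2$. Deleting the first term of a sequence is a contraction that maps $\mathcal Ox$ to $\mathcal OAx$ and maps $\mathcal B(G')$ into itself. Hence $Z$ is dissipative. The columns of $G'$ lie in $\mathcal B(G')$, which gives the bound on the cost.

With $K=\mathcal O'^T\mathcal O$ we have $Z=I-K^TK\succeq0$, so $U=\ker K$ has the stated properties. The matrix $K$ is the unique solution of the linear equation $K=A'^TKA+C'^TC$. ∎

**Lemma 4.2 (Upper bound).** Let $Z$ be a certificate for $G$ of cost less than $\gamma^2$, where $\gamma>0$. One can compute in polynomial time a system $G'$ with $\operatorname{ord}G'\le\nu(Z)$ and $\|G-G'\|_2\le\gamma$.

*Proof.* Adding a small multiple of $I$, we may assume $Z\succ0$. If $\nu(Z)=\operatorname{ord}G$, return $G$.

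Otherwise, note that $Z^{1/2}AZ^{-1/2}$ is a contraction, so $Z^{-1}-AZ^{-1}A^T=DD^T$ for some real $D$. The operator $\mathcal C=[D,AD,A^2D,\dots]$ satisfies $\mathcal C\mathcal C^T=Z^{-1}$. The auxiliary system $(A,D,C)$ has Hankel operator $\mathcal O\mathcal C$, whose nonzero singular values are the eigenvalues of $Z^{-1/2}$. Exactly $\nu(Z)$ of them exceed $1$. Theorem A.1 yields a system $(A',D',C')$ of order at most $\nu(Z)$ whose Hankel operator $\mathcal O'\mathcal C'$ satisfies $\|\mathcal O\mathcal C-\mathcal O'\mathcal C'\|\le1$.

For a state $x$, put $u=\mathcal C^TZx$. Then $\mathcal Cu=x$ and $\|u\|^2=x^TZx$. Therefore

$$\operatorname{dist}(\mathcal Ox,\operatorname{ran}\mathcal O')^2\le\|\mathcal O\mathcal Cu-\mathcal O'\mathcal C'u\|^2\le x^TZx .$$

Choose $B'$ by least squares, so that $\mathcal O'B'e_i$ is the projection of $\mathcal OBe_i$ onto $\operatorname{ran}\mathcal O'$. Summing the last inequality over $x=Be_i$ shows that $G'=(A',B',C')$ has squared error at most $\operatorname{tr}(B^TZB)$. ∎

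Together, the two lemmas give an exact formula.

**Theorem 4.1.** For every system $G$ and every $k$,

$$E_k(G)^2=\inf\{\operatorname{tr}(B^TZB): Z \text{ is a certificate for } G,\ \nu(Z)\le k\}.$$

All the nonconvexity now lies in the constraint on the index.

### 4.2 Removing half of the surplus states

The next lemma is the analytic core of the paper. It says that, under a resolvent bound, a dissipative matrix can be large only in a number of directions proportional to its cost.

**Lemma 4.3 (Counting bound).** Let $A$ be stable and suppose that $P=\sum_{t\ge0}A^tBB^*(A^*)^t$ is invertible. Let $Q\succ0$ and $Z$ be dissipative for $A$, and assume that

$$(1-|\lambda|^2)\,\big\|P^{-1/2}(I-\lambda A)^{-1}Q^{-1/2}\big\|^2\le\kappa\qquad\text{for all }|\lambda|<1. \tag{2}$$

Then $Q^{-1}Z$ has at most $c_0\kappa\operatorname{tr}(B^*ZB)$ eigenvalues greater than $1/2$.

*Proof.* See Appendix B.1. ∎

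**Lemma 4.4 (Halving).** There is a polynomial-time procedure that takes a system $G$ of order $m$, an integer $0\le r<m$ and a number $E>0$, and returns a system $G'$ with $\operatorname{ord}G'\le m$ and $\|G-G'\|_2\le c_1E$. If some system of order at most $r$ lies within distance $E$ of $G$, then

$$\operatorname{ord}G'\le r+(m-r)/2 .$$

*Proof.* Set

$$j=m-r,\qquad \delta=28c_0E^2/j,\qquad \rho=E^2/m,\qquad B_\rho=[B,\sqrt\rho\,I],$$

and let $P=\sum_tA^tB_\rho B_\rho^*(A^*)^t\succ0$.

*(i) Atoms.* An *atom* is a vector of the form

$$a=\sqrt{1-|\lambda|^2}\,(I-\bar\lambda A^*)^{-1}y,\qquad |\lambda|<1,\quad y\in\mathbb C^m,\quad y^*Py\le\delta .$$

We associate with it the dissipative matrix $Z_y=\sum_t(A^*)^tyy^*A^t$. Since $a^*x=\sqrt{1-|\lambda|^2}\sum_t\lambda^ty^*A^tx$, the Cauchy–Schwarz inequality gives the first of the relations

$$aa^*\preceq Z_y,\qquad \operatorname{tr}(B^*Z_yB)+\rho\operatorname{tr}Z_y=y^*Py\le\delta . \tag{3}$$

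The second follows from the definition of $P$. In particular, $\|a\|^2\le\delta/\rho\le28c_0m$.

*(ii) Exchange procedure.* Maintain $j$ atoms $a_1,\dots,a_j$, initially zero, together with their vectors $y_i$. Write

$$S=\sum_ia_ia_i^*,\qquad S_i=S-a_ia_i^*,\qquad \tau_i=a_i^*(I+S_i)^{-1}a_i .$$

As long as there are an index $i$ and an atom $a$ with

$$a^*(I+S_i)^{-1}a>2\tau_i+1, \tag{4}$$

replace $a_i$ by $a$. Appendix B.2 shows how to decide (4), and find $a$, in polynomial time.

Since $\det(I+S)=\det(I+S_i)(1+\tau_i)$, every exchange at least doubles $\det(I+S)$. By Hadamard's inequality applied to the Gram matrix of the atoms, this determinant never exceeds $(1+28c_0m)^j$. The procedure thus stops after $O(j\log(2m))$ exchanges.

Let $W=\sum_iZ_{y_i}$, so that $W\succeq S$. As $A$ and $B$ are real, $Z=W+\overline W$ is a certificate, and $Z\succeq W$. By (3), its cost is at most $2j\delta=56c_0E^2$. We return the system given by Lemma 4.2 with $\gamma=c_1E$, where $c_1=8\sqrt{c_0}$.

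*(iii) The order of the output.* Suppose that a system of order at most $r$ lies within distance $E$ of $G$. It suffices to show that $W\succeq I$ on a subspace of dimension at least $j/2$, since then $\nu(Z)\le m-j/2$.

First assume that $\tau_i>3$ for every $i$. Then

$$\operatorname{tr}\big(S(I+S)^{-1}\big)=\sum_i\frac{\tau_i}{1+\tau_i}>\frac{3j}4 .$$

The matrix $S$ has at most $j$ nonzero eigenvalues. Each contributes less than $1$ to this trace, and those below $1$ contribute less than $1/2$. Hence at least $j/2$ of them are at least $1$, and the claim follows from $W\succeq S$.

Now assume that $\tau_i\le3$ for some $i$. The matrix $Q=I+W$ is dissipative and satisfies $Q\succeq I+S_i$. Since (4) fails, $a^*Q^{-1}a\le7$ for every atom $a$. This is condition (2) for the pair $(A,B_\rho)$, with $\kappa=7/\delta$.

Lemma 4.1 provides a certificate $Z_*$ and a subspace $U_*$ with $\dim U_*\ge j$, with $\Pi_{U_*}\preceq Z_*\preceq I$, and with

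$$\operatorname{tr}(B_\rho^*Z_*B_\rho)\le E^2+\rho m=2E^2 .$$

By Lemma 4.3, $Z_*\preceq Q/2$ on a subspace of $\mathbb C^m$ of codimension at most $14c_0E^2/\delta=j/2$. Its intersection with the complexification of $U_*$ has dimension at least $j/2$. On this intersection, $I\preceq Z_*\preceq(I+W)/2$, that is, $W\succeq I$. ∎

**Corollary 4.1.** There is a polynomial-time procedure $\mathrm{Reduce}(G,r,E)$ whose output always lies within distance $c_2E$ of $G$. If $\operatorname{ord}G=m>r$ and some system of order at most $r$ lies within distance $E$ of $G$, then the output has order at most $r+(m-r)/32$.

*Proof.* Apply Lemma 4.4 five times, with the parameters $(1+c_1)^iE$ for $i=0,\dots,4$, stopping early if the order falls to $r$ or below. By the triangle inequality, the hypothesis of the lemma passes from each call to the next. Take $c_2=(1+c_1)^5$. ∎

### 4.3 Reaching the prescribed order

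Repeating the halving step until no surplus remains would multiply the error by a constant $\log n$ times, giving a ratio polynomial in $n$. We prevent this by returning to the original system after every few halvings.

There are two possibilities. If the directions discarded so far are mostly close to those discarded by a near-optimal system, a semidefinite program finds a cheap certificate for them and resets the error. If they are not, the two certificates together show that an order below $k$ is affordable. Aiming at that lower order then reaches $k$ in a bounded number of halvings.

**Lemma 4.5 (Refitting).** Let $G$ have order $n$, and suppose that some system $G_*$ of order at most $k$ satisfies $\|G-G_*\|_2\le E$. Given $G$, $k$, $E$ and a system $G_0$ with

$$\operatorname{ord}G_0=k+s\le n,\qquad s\ge1,\qquad \|G-G_0\|_2\le3E,$$

one can compute one of the following:

1. a system of order at most $k$ within distance $c_4E$ of $G$;
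2. a system of order at most $k+s/2$ within distance $3E$ of $G$.

The time is polynomial in $n$, $p$, $q$, $\log\mu(G)$ and $\log(2+\|G\|_2/E)$.

*Proof.* Put $s'=\lceil s/16\rceil$, $c_3=11+8c_2$ and $c_4=3+c_2c_3$. The procedure has three steps.

**(a)** If $s'\le k$, compute $\mathrm{Reduce}(G_0,k-s',c_3E)$. If the result has order at most $k$, return it. It lies within distance $c_4E$ of $G$.

**(b)** Otherwise compute $G_1=\mathrm{Reduce}(G_0,k,4E)$. Since $\|G_0-G_*\|_2\le4E$, its order is at most $k+s/32$. Apply Lemma 4.1 to $G$ and $G_1$ to obtain a certificate $Z_1\succeq\Pi_U$ with

$$\dim U\ge n-k-s/32,\qquad \operatorname{tr}(B^TZ_1B)\le(3+4c_2)^2E^2 .$$

Let the columns of $J$ be an orthonormal basis of $U$.

**(c)** Find real symmetric matrices $Z,X$ such that

$$\begin{gathered}A^TZA\preceq Z\preceq2I,\qquad \operatorname{tr}(B^TZB)\le2E^2,\\ X\succeq0,\qquad \operatorname{tr}X\le s/8,\qquad 2J^TZJ+X\succeq I.\end{gathered}\tag{5}$$

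Return the system that Lemma 4.2 produces from $4Z$ with $\gamma=3E$.

We first check that every solution of (5) gives outcome 2. At most $s/4$ eigenvalues of $X$ exceed $1/2$. On the span of the other eigenvectors, $4J^TZJ\succeq I$. Hence

$$\nu(4Z)\le n-\dim U+s/4\le k+s/2,$$

and $4Z$ has cost at most $8E^2<(3E)^2$.

It remains to prove that either step (a) returns or (5) can be solved. Apply Lemma 4.1 to $G$ and $G_*$. This gives a certificate $Z_*\preceq I$ of cost at most $E^2$ and a subspace $U_*$ with $Z_*\succeq\Pi_{U_*}$. We may shrink $U_*$ to dimension exactly $n-k$. Let $X_*$ be the spectral projection of $J^T\Pi_{U_*}J$ for the eigenvalues below $1/2$, and let $d$ be its rank.

*Case $d\ge s/16$.* The subspace $V=J(\operatorname{ran}X_*)\subseteq U$ has dimension $d$, and $\|\Pi_{U_*}v\|\le\|v\|/\sqrt2$ for $v\in V$. Place orthonormal bases of $V$ and $U_*$ side by side in a matrix $F$. Then

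$$FF^T=\Pi_V+\Pi_{U_*},\qquad F^TF=\begin{pmatrix}I&K\\K^T&I\end{pmatrix}\ \text{ with }\ \|K\|\le1/\sqrt2 .$$

Thus $\Pi_V+\Pi_{U_*}$ has $n-k+d$ eigenvalues that are at least $1-1/\sqrt2>1/4$. In particular $s'\le d\le k$, and the certificate $4(Z_1+Z_*)$ has index at most $k-s'$. Its cost is less than $(8+8c_2)^2E^2$.

By Lemma 4.2, some system of order at most $k-s'$ lies within distance $(8+8c_2)E$ of $G$, and hence within distance $c_3E$ of $G_0$. By Corollary 4.1 and $s\le16s'$, the system computed in step (a) has order at most

$$k-s'+(s+s')/32\le k .$$

So step (a) returns.

*Case $d<s/16$.* By the definition of $X_*$,

$$2J^TZ_*J+X_*\succeq2J^T\Pi_{U_*}J+X_*\succeq I .$$

Hence $(Z_*,X_*)$ satisfies (5). Appendix B.3 shows that the feasible set then contains a ball large enough for the ellipsoid method to find a solution in the stated time. ∎

We can now prove the main result.

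**Theorem 4.2.** There are an absolute constant $c$ and a deterministic algorithm with the following property. Given a system $G$ of order $n$ with $p$ inputs and $q$ outputs, an integer $k\ge0$ and $\eta>0$, the algorithm returns a stable real system $\widehat G$ with

$$\operatorname{ord}\widehat G\le k,\qquad \|G-\widehat G\|_2\le c\,\max\{E_k(G),\eta\}.$$

Its running time is polynomial in $n$, $p$, $q$, $\log\mu(G)$ and $\log(2+\|G\|_2/\eta)$.

*Proof.* If $k\ge n$, return $G$. If $\eta\ge\|G\|_2$, return $0$. Otherwise perform one run for each of the values

$$E=2^{1-i}\|G\|_2,\qquad 0\le i\le\lceil\log_2(\|G\|_2/\eta)\rceil .$$

A run starts from $G_0=G$ and applies the procedure of Lemma 4.5 repeatedly, until the order is at most $k$. It is abandoned if the ellipsoid method exceeds its iteration bound, or if $\lfloor\log_2n\rfloor+1$ rounds do not suffice. Every run therefore takes polynomial time. Return the best output among the completed runs.

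Let $e=\max\{E_k(G),\eta\}$. One of the values tried satisfies $e<E\le2e$, and for this value a system $G_*$ as in Lemma 4.5 exists. Each round of that run either finishes with error at most $c_4E$, or halves the surplus and keeps the error at most $3E$. The surplus is an integer and starts at no more than $n$, so the run is completed. Its error is at most $c_4E\le2c_4e$. ∎

## 5 Complexity in learning linear systems

Theorem 4.2 turns any estimate of an impulse response into a proper one.

**Lemma 5.1.** Let $H$ be square-summable, and let $\widetilde H$ be supported on $\{0,\dots,T-1\}$ with $\|H-\widetilde H\|_2\le\eta$. From $\widetilde H$, $k$ and $\eta$, one can compute a system $\widehat G$ of order at most $k$ with

$$\|H-\widehat G\|_2\le c\,E_k(H)+(c+1)\eta,$$

in time polynomial in $T$, $p$, $q$ and $\log(2+\|\widetilde H\|_2/\eta)$.

*Proof.* The system $\widetilde H$ has order at most $Tq$ and memory at most $T$. Moreover, $E_k(\widetilde H)\le E_k(H)+\eta$. Apply Theorem 4.2 and the triangle inequality. ∎

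We apply this to a single trajectory of an arbitrary source with finite memory. Let $(u_t,\xi_t)_{t\in\mathbb Z}$ be independent and identically distributed. The inputs $u_t\in\mathbb R^p$ are centered with identity covariance, and the $\xi_t$ are unobserved. The outputs are

$$y_t=\Psi\big((u_s,\xi_s)_{t-T<s\le t}\big)\in\mathbb R^q$$

for an unknown measurable map $\Psi$, which need not be linear. Assume that $\mathbb E\|y_0\|^4\,\mathbb E\|u_0\|^4\le M^2$. The risk of a system $G$ is

$$R(G)=\mathbb E\Big\|y_0-\sum_{i\ge0}G_iu_{-i}\Big\|^2 .$$

Let $R_k$ be the infimum of $R$ over systems of order at most $k$, and let $R_\infty$ be its infimum over all systems.

**Theorem 5.1 (Proper agnostic learning).** Let $\varepsilon,\beta\in(0,1)$ and $N\ge4(c+1)^2T^2M/(\varepsilon\beta)$. From one trajectory of length $N+T$, one can compute in polynomial time a stable system $\widehat G$ of order at most $k$ such that, with probability at least $1-\beta$,

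$$R(\widehat G)-R_\infty\le2c^2\,(R_k-R_\infty)+\varepsilon .$$

In particular, $R(\widehat G)\le2c^2R_k+\varepsilon$.

*Proof.* Let $H_i=\mathbb E[y_0u_{-i}^T]$, which vanishes for $i\ge T$. The coordinates of the inputs are orthonormal, so $R(G)=R(H)+\|G-H\|_2^2$. Hence $R_\infty=R(H)$ and $R_k-R_\infty=E_k(H)^2$.

Put $\Xi_t=(y_tu_{t-i}^T)_{0\le i<T}$ and $\widetilde H=N^{-1}\sum_{t=1}^N\Xi_t$. Each $\Xi_t$ has mean $H$ and satisfies $\mathbb E\|\Xi_t\|_2^2\le TM$. Also, $\Xi_t$ and $\Xi_{t'}$ are independent when $|t-t'|\ge T$. Therefore

$$\mathbb E\|\widetilde H-H\|_2^2\le2T^2M/N .$$

Set $\eta^2=\varepsilon/(2(c+1)^2)$. By Markov's inequality, $\|\widetilde H-H\|_2\le\eta$ with probability at least $1-\beta$. On this event, Lemma 5.1 gives $\|\widehat G-H\|_2^2\le2c^2E_k(H)^2+\varepsilon$. ∎

**Remark 5.1.** We have not optimized the sample size. By Lemma 5.1, every finite impulse response estimator with an $\mathcal H_2$ guarantee can be made proper without additional samples. This includes estimators for targets with infinite memory, and it requires no lower bound on any Hankel singular value.

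## Appendix A: Classical results

**Theorem A.1 (Adamjan–Arov–Kreĭn [1], Glover [9]).** Suppose that exactly $\nu$ Hankel singular values of a stable real system exceed $1$. Then there is a stable real system of order at most $\nu$ such that the two Hankel operators differ by at most $1$ in operator norm. It can be computed with polynomially many arithmetic operations and eigendecompositions.

Glover's formulas are stated in continuous time. The bilinear transformation carries them to discrete time and preserves orders and Hankel singular values.

**Theorem A.2 ([5, Chapter 13]).** Given $s$ real polynomials of degree at most $D$ in two variables, one can compute a point in each of their realizable sign conditions in time polynomial in $s$ and $D$.

**Theorem A.3 (Ellipsoid method [10]).** Suppose that a convex subset of $\mathbb R^D$ lies in the ball of radius $R$ about the origin and contains a ball of radius $r$. Then a point of the set can be found with a number of separation queries and arithmetic operations that is polynomial in $D$ and $\log(R/r)$.

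For a matrix-valued function $g$ on the unit circle, with normalized measure, write

$$\mathsf H(g)=[\hat g(a+b)]_{a,b\ge0},\qquad \mathsf H_{l,l'}(g)=[\hat g(a+b)]_{0\le a<2^l,\ 0\le b<2^{l'}} .$$

**Lemma A.1.** We have

$$\|\mathsf H_{l,l'}(g)\|_{S_1}\le2^{(l+l')/2}\int\|g\|_{S_1},\qquad \|\mathsf H_{l,l'}(g)\|_{S_4}\le2^{(l+l')/8}\Big(\int\|g\|_{S_4}^4\Big)^{1/4}.$$

*Proof.* With $e_l(\theta)=(e^{-ia\theta})_{0\le a<2^l}$, we have $\mathsf H_{l,l'}(g)=\int e_le_{l'}^T\otimes g$. This gives the first bound. Up to the order of its columns, $\mathsf H_{l,l'}(g)$ is a submatrix of the operator of multiplication by $g$, so $\|\mathsf H_{l,l'}(g)\|\le\sup\|g\|$. The Riesz–Thorin theorem for noncommutative $L^p$ spaces [23] gives the second bound. ∎

## Appendix B: Proofs

### B.1 Proof of Lemma 4.3

Replace $(A,B,Q,Z)$ by $(P^{-1/2}AP^{1/2},\,P^{-1/2}B,\,P^{1/2}QP^{1/2},\,P^{1/2}ZP^{1/2})$. This preserves the hypotheses and the conclusion. We may thus assume $P=I$, that is, $AA^*+BB^*=I$.

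*Step 1: A Hankel operator with a product symbol.* Both $A$ and $Q^{1/2}AQ^{-1/2}$ are contractions. We may therefore define

$$L=(Z-A^*ZA)^{1/2},\qquad L_0=(I-A^*A)^{1/2},\qquad D=(Q^{-1}-AQ^{-1}A^*)^{1/2}.$$

Telescoping gives

$$\sum_t(A^*)^tL^2A^t=Z,\qquad \sum_t(A^*)^tL_0^2A^t=I,\qquad \sum_tA^tD^2(A^*)^t=Q^{-1}. \tag{6}$$

Consequently, the nonzero eigenvalues of $Q^{-1}Z$ are the squares of the nonzero singular values of $\Gamma=[LA^{a+b}D]_{a,b\ge0}$.

Define

$$V_t=\kappa^{1/2}L(A^*)^tL_0,\qquad F_t=\kappa^{-1/2}L_0A^tD,$$

and let $V(\theta)=\sum_{t\ge0}V_te^{-it\theta}$ and $F(\theta)=\sum_{t\ge0}F_te^{it\theta}$. Both series converge absolutely. The middle identity in (6) shows that $LA^sD=\sum_tV_tF_{t+s}$ for $s\ge0$. Thus $\Gamma=\mathsf H(VF)$. The same identity gives

$$v:=\int\|V\|_F^2=\kappa\operatorname{tr}L^2=\kappa\operatorname{tr}\big(Z(I-AA^*)\big)=\kappa\operatorname{tr}(B^*ZB).$$

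We must show that $\Gamma$ has $\lesssim v$ singular values above $1/\sqrt2$.

*Step 2: $F$ is Hölder continuous.* By (6) and the Cauchy–Schwarz inequality, both $\|L_0(I-\lambda A)^{-1}\|$ and $\|Q^{1/2}(I-\lambda A)^{-1}D\|$ are at most $(1-|\lambda|^2)^{-1/2}$. Inserting the factor bounded in (2) between them yields

$$\kappa^{-1/2}\|L_0(I-\lambda A)^{-3}D\|\le(1-|\lambda|)^{-3/2}.$$

The left side equals $\frac12\|g''(\lambda)\|$ for $g(\lambda)=\sum_tF_t\lambda^{t+2}$. Integrating along radii, we get $\|g'(\lambda)\|\le4(1-|\lambda|)^{-1/2}$ and $\|g(\lambda)\|\le8$.

For $h=|\theta-\theta'|\le1$, join $e^{i\theta}$ to $e^{i\theta'}$ by two radial segments and an arc of radius $1-h$. This gives $\|g(e^{i\theta})-g(e^{i\theta'})\|\le20\sqrt h$. Since $F(\theta)=e^{-2i\theta}g(e^{i\theta})$, we obtain

$$\|F(\theta)\|\le8,\qquad \|F(\theta)-F(\theta')\|\le36|\theta-\theta'|^{1/2}.$$

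Let $K_N$ be the Fejér kernel of degree $N-1$. It has integral $1$ and satisfies $0\le K_N(\theta)\le\min\{N,\pi^2/(N\theta^2)\}$ on $[-\pi,\pi]$. Hence $\sup\|F-K_N*F\|\lesssim N^{-1/2}$. Put $F^{(0)}=K_1*F$ and $F^{(n)}=(K_{2^n}-K_{2^{n-1}})*F$ for $n\ge1$. Then

$$F=\sum_{n\ge0}F^{(n)},\qquad \sup\|F^{(n)}\|\lesssim2^{-n/2}, \tag{7}$$

and the frequencies of $F^{(n)}$ lie in $[0,2^n)$.

As $V$ has no positive frequencies, the Fourier coefficients of $VF^{(n)}$ vanish from index $2^n$ on. Padding finite matrices with zeros, we therefore have

$$\Gamma=\sum_{n\ge0}\mathsf H_{n,n}(VF^{(n)}),$$

with convergence in operator norm.

*Step 3: Splitting $V$.* Let $\sigma_i(\theta)$ be the singular values of $V(\theta)$. Split its singular value decomposition as $V=V_n'+V_n''$, where $V_n'$ contains the terms with $\sigma_i\le2^{n/2}$. Then $\Gamma=\Gamma'+\Gamma''$, where

$$\Gamma'=\sum_n\mathsf H_{n,n}(V_n'F^{(n)}),\qquad \Gamma''=\sum_n\mathsf H_{n,n}(V_n''F^{(n)}).$$

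By Lemma A.1 and (7),

$$\|\Gamma''\|_{S_1}\lesssim\sum_n2^{n/2}\int\|V_n''\|_{S_1}=\int\sum_i\sigma_i\sum_{n:\,2^{n/2}<\sigma_i}2^{n/2}\lesssim v. \tag{8}$$

In particular, both series converge in operator norm.

To treat $\Gamma'$, put $\alpha_n=2^{n/4}\big(\int\|V_n'F^{(n)}\|_{S_4}^4\big)^{1/4}$. By (7),

$$\sum_n\alpha_n^4\lesssim\int\sum_i\sigma_i^4\sum_{n:\,2^n\ge\sigma_i^2}2^{-n}\lesssim v .$$

Partition the block indices into $I_0=\{0\}$ and $I_l=[2^{l-1},2^l)$ for $l\ge1$. Let $\Gamma'_{l,l'}$ be the submatrix of $\Gamma'$ on $I_l\times I_{l'}$. Only the terms with $n\ge\max\{l,l'\}$ contribute to it, so Lemma A.1 gives

$$\|\Gamma'_{l,l'}\|_{S_4}\le\sum_{n\ge\max\{l,l'\}}2^{(l+l'-2n)/8}\alpha_n=2^{-|l-l'|/8}\sum_{i\ge0}2^{-i/4}\alpha_{\max\{l,l'\}+i}.$$

For a fixed difference $d=l-l'$, these submatrices occupy disjoint rows and disjoint columns. The $S_4$ norm of their sum is thus the $\ell^4$ norm of their $S_4$ norms. By Minkowski's inequality, it is $\lesssim2^{-|d|/8}\|\alpha\|_{\ell^4}$. Summing over $d\in\mathbb Z$ gives

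$$\|\Gamma'\|_{S_4}^4\lesssim v. \tag{9}$$

*Step 4: Counting.* Since $2/3<1/\sqrt2$, Weyl's inequality bounds the number of singular values of $\Gamma$ above $1/\sqrt2$ by the total number of singular values of $\Gamma'$ and $\Gamma''$ above $1/3$. By (8) and (9), this number is at most

$$81\|\Gamma'\|_{S_4}^4+3\|\Gamma''\|_{S_1}\lesssim v .$$

None of the constants depends on the sizes of the matrices. ∎

### B.2 The exchange step in Lemma 4.4

Let $Y=(I+S_i)^{-1}$ and $\tau=2\tau_i+1$. Substitute $y=(I-\lambda A)^*w$ in the definition of an atom. An atom satisfying (4) exists if and only if, for some $|\lambda|<1$, the Hermitian matrix

$$\Phi(\lambda)=\delta(1-|\lambda|^2)\,Y-\tau\,(I-\lambda A)P(I-\lambda A)^*$$

has a positive eigenvalue. A corresponding eigenvector $w$, scaled so that $y^*Py=\delta$, gives the atom.

A Hermitian matrix $\Phi$ has a positive eigenvalue if and only if some coefficient of $\det(zI-\Phi)$ is negative. These coefficients are real polynomials of degree at most $2m$ in $(\operatorname{Re}\lambda,\operatorname{Im}\lambda)$, and they can be computed by interpolation. Theorem A.2, applied to them and to $1-|\lambda|^2$, finds a suitable $\lambda$ or shows that none exists. ∎

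### B.3 The semidefinite program in Lemma 4.5

The feasible set of (5) is convex, and it lies in the Frobenius ball of radius $3n$. Eigendecompositions provide a separation oracle.

Assume that $d<s/16$. Write $\mu=\mu(G)$ and $Z_0=\sum_t(A^T)^tA^t$, so that $Z_0-A^TZ_0A=I$ and $I\preceq Z_0\preceq\mu I$. Set

$$\zeta=\frac1{2\mu}\min\Big\{\frac1{32n},\frac{E^2}{\|G\|_2^2}\Big\}.$$

Let $(Z,X)$ be any symmetric pair within Frobenius distance $\zeta/2$ of $(Z_*+\zeta Z_0,\,X_*+\zeta I)$. Since $\|A\|\le1$, we have $Z-A^TZA\succeq0$. Moreover,

$$Z_*\preceq Z\preceq Z_*+2\zeta\mu I,\qquad X_*\preceq X\preceq X_*+2\zeta I .$$

The lower bounds give $X\succeq0$ and $2J^TZJ+X\succeq I$. The upper bounds give $Z\preceq2I$, $\operatorname{tr}(B^TZB)\le2E^2$ and $\operatorname{tr}X\le d+1/16\le s/8$. The feasible set therefore contains a ball of radius $\zeta/2$, and Theorem A.3 applies. ∎
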